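# ONE RECURSION SUFFICES: A SHORT PROOF OF PROGRAM RECOVERY FROM THIRD CUMULANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent skewed loadings leave their directions in the third cumulant of a single environment. The recovery theorem of FIRE (Anonymous, 2027, Theorem 4) bounds the error of estimating these directions by whitening, tensor power iteration and unwhitening. Its proof imports the long perturbation analysis of Anandkumar et al. (2014). We prove the theorem from elementary facts, including that analysis. One identity controls deflation, and one scalar recursion carries an iterate from a random start to the noise level. The algorithm, hypotheses and budgets are unchanged. The bound improves: its additive whitening term disappears and its leading constant falls from 16 to 7. We also prove FIRE's identifiability and whitening-free guarantees without Kruskal's theorem or sub-Weibull inequalities.

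## 1 INTRODUCTION

Moment methods recover latent directions by decomposing a tensor. FIRE applies them to multi-environment data and gives three positive results: population identifiability, a rate for a matrix-pencil estimator, and a recovery theorem for the whitened power method. The last is its only result stated as a theorem, and it is our main subject.

FIRE derives the theorem's error bound from four lemmas. Three concern whitening. The fourth quotes Theorem 5.1 of Anandkumar et al. (2014), which contains the difficulty: some random start must converge despite adversarial error, the selected run must be accurate, and subtracting estimated components must not spoil later rounds.

Two choices shorten this argument. First, we track the largest unwanted coordinate relative to the wanted one. This ratio also bounds the wanted coordinate from below, so its recursion closes without a second quantity or a change of phase. Second, we keep the error of the *product* $\hat\lambda_k\hat q_k$ in the induction hypothesis. The deflation residual then splits into two sums, each bounded in one line.

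This paper contributes: (1) a five-step proof of the robust tensor-power guarantee; (2) a direct derivation of FIRE's theorem from it, with a smaller bound; and (3) elementary proofs of the two companion results. Appendix B contains (1) and (2), and Appendix A contains (3).

## 2 RELATED WORK

**Robust tensor power iteration.** The closest work is Anandkumar et al. (2014). Their analysis follows individual coordinate ratios in one phase and an aggregate ratio in another, with several regimes in each. A separate lemma expands the deflation residuals. We keep their outline: find a separated start, prove convergence, examine the selected run, and induct. The use of coordinate ratios is theirs, as is the observation that deflation errors are small near unrecovered components. Our contribution is the simpler estimates within this outline.

Later analyses pursue other goals. Wang et al. (2015) adapt the phased argument to sketching. Wang & Anandkumar (2016) allow larger structured errors, but need logarithmically many iterations where the theorem prescribes doubly logarithmically many. Mu et al. (2015) give a more transparent deflation analysis, assuming exact rank-one maximization. Auddy & Yuan (2025) analyze iteration and deflation from warm starts.

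**Identifiability and whitening.** Uniqueness for independent factors goes back to Jennrich (Harshman, 1970); see also Leurgans et al. (1993). Kruskal (1977) proves a more general criterion, with a shorter proof by Rhodes (2010). Counting the ranks of slices, as in Appendix A, is a classical device from this literature. Our comparison basis is a polar factor. It coincides with the basis obtained from the corrected whitening matrix in Hsu & Kakade (2013) and FIRE.

**Moment concentration.** FIRE uses the sub-Weibull inequality of Kuchibhotla & Chakrabortty (2022). We use truncation, a standard approach to random tensors (Even & Massoulié, 2021). Al-Ghattas et al. (2025) prove sharper, dimension-free bounds.

## 3 METHOD

### 3.1 Problem Setup and Notation

A reference-environment observation is $u=\sum_{k=1}^K a_kc_k+\varepsilon\in\mathbb R^d$, where the vectors $c_k=A_{e_{\rm ref}}b_k$ are linearly independent. The loadings $a_k$ are independent and centered, with variances $\sigma_k^2$ and finite third moments $\mu_{3,k}\ne0$. The noise is independent of them and has zero third cumulant.

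Absorb signs and scales by setting
$$f_k=\operatorname{sign}(\mu_{3,k})\,\sigma_kc_k,\qquad \lambda_k=|\mu_{3,k}|/\sigma_k^3,\qquad F=[f_1,\dots,f_K].$$
The targets are $v_k=f_k/\|f_k\|=\pm c_k/\|c_k\|$. In the expansion of $\mathbb E(u-\mathbb Eu)^{\otimes3}$, each mixed term contains some independent centered summand exactly once, and so vanishes. The signal covariance and third cumulant are therefore
$$S=FF^\top,\qquad \mathcal T=\sum_k\lambda_kf_k^{\otimes3}.\tag{1}$$

Let $m$ and $M$ be the smallest and largest positive eigenvalues of $S$, and let $\lambda_*=\min_k\lambda_k$ and $\lambda^*=\max_k\lambda_k$. Norms are Euclidean or operator norms; for a tensor, $\|H\|$ is the supremum of $|H(x,y,z)|$ over unit vectors. We write $H[x]=H(I,x,x)$ and use the elementary inequality
$$\bigl\|\,a/\|a\|-b/\|b\|\,\bigr\|\le2\|a-b\|/\|b\|.\tag{2}$$

### 3.2 Tensor Spectral Recovery

**Power method.** Algorithm 1 of Anandkumar et al. (2014) processes a symmetric tensor $H$ on $\mathbb R^K$ by repeating the following round $K$ times.

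1. Draw $L$ independent uniform unit vectors, and apply $x\mapsto H[x]/\|H[x]\|$ to each $n$ times.
2. Select the endpoint maximizing $H(x,x,x)$, and iterate it $n$ more times to obtain $\hat q$.
3. Output $\hat q$ and $\hat\lambda=H(\hat q,\hat q,\hat q)$, and subtract $\hat\lambda\hat q^{\otimes3}$ from $H$.

If $H[x]=0$, the next iterate may be any unit vector. At error level $\tau$ and failure probability $\zeta\in(0,1)$, we require only
$$n\ge15+\log_2\ln(\lambda^*/\tau),\qquad L\ge3K^{1.03}\ln(K/\zeta).\tag{3}$$
The budgets prescribed in FIRE satisfy (3) (Remark 1).

**Whitened estimator.** Given symmetric estimates $\hat S$ and $\hat{\mathcal T}$, take the top $K$ eigenpairs $(\hat U,\hat\Lambda)$ of $\hat S$. Put $\hat W=\hat U\hat\Lambda^{-1/2}$ and $\hat B=\hat U\hat\Lambda^{1/2}$. Run the power method on $\hat{\mathcal T}(\hat W,\hat W,\hat W)$ and return $\hat b_k=\hat B\hat q_k/\|\hat B\hat q_k\|$.

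**Whitening-free estimator.** Fix unit vectors $w_1,w_2$ independently of the data. Let $U$ contain the top $K$ left singular vectors of $\hat{\mathcal T}(I,I,w_2)$, and put $\hat G_j=\hat{\mathcal T}(U,U,w_j)$. Return $Ux$ for the unit eigenvectors $x$ of $\hat G_1\hat G_2^{-1}$.

### 3.3 Theory Summary

The first two statements are FIRE's Propositions 1 and 2.

**Proposition 1 (Single-environment identifiability).** *The tensor $\mathcal T$ determines $v_1,\dots,v_K$ up to sign and permutation.*

For the second, assume that the ratios $r_k=\langle v_k,w_1\rangle/\langle v_k,w_2\rangle$ are defined and have minimum gap $g>0$, with $g=\infty$ if $K=1$. Let $\chi$ be the condition number of $V=[v_1,\dots,v_K]$, and put
$$M_j=\mathcal T(I,I,w_j),\qquad s=\sigma_K(M_2),\qquad \kappa_{\rm CP}=\frac1s+\frac{\chi(1+\|M_1\|/s)}{sg}.$$

**Proposition 2 (Whitening-free rate).** *Suppose $\mathbb E\exp(\langle x,u-\mathbb Eu\rangle^2/R^2)\le2$ for all unit $x$. Let $0<\delta<1$ and $h=3d\ln13+\ln(6/\delta)$. Form $\hat{\mathcal T}=N^{-1}\sum_i(u_i-\bar u)^{\otimes3}$ from $N\ge h$ i.i.d. observations. With probability at least $1-\delta$,*
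$$\epsilon:=\|\hat{\mathcal T}-\mathcal T\|\le CR^3\bigl(\sqrt{h/N}+h^{3/2}/N\bigr).$$
*If $\kappa_{\rm CP}\epsilon\le c$, the whitening-free estimates satisfy $\max_k\sin\angle(\hat b_k,v_k)\le C\kappa_{\rm CP}\epsilon$ after relabeling. The constants $c,C>0$ are universal.*

Our main result is FIRE's Theorem 4 with a smaller bound. That theorem permits any sufficiently small universal threshold constant; we fix $c_0=10^{-10}$.

**Theorem 3 (Program recovery).** *Suppose $\|\hat S-S\|\le\epsilon_S\le m/4$ and $\|\hat{\mathcal T}-\mathcal T\|\le\epsilon_T$, and put*
$$\tau=\frac{2\sqrt2\,\epsilon_T}{m^{3/2}}+\frac{12\|\mathcal T\|\epsilon_S}{m^{5/2}}.$$
*If $K\ge2$, $0<\tau\le c_0\lambda_*/K$ and (3) holds, then with probability at least $1-\zeta$ the whitened estimates satisfy, after relabeling,*
$$\max_k\|\hat b_k-v_k\|\le7\sqrt{\frac{M+\epsilon_S}{m}}\;\frac{\tau}{\lambda_*}.\tag{4}$$
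*If $K=1$ or $\tau=0$, exact decomposition gives (4) up to signs. For fixed population moments, errors $\epsilon_S,\epsilon_T=O_{\mathbb P}(N^{-1/2})$ and $\zeta\to0$ give direction error $O_{\mathbb P}(N^{-1/2})$.*

FIRE's bound has 16 in place of 7 and an additional term $2\beta/\sqrt m$, where $\beta=(\sqrt{2/m}+2M/m^{3/2})\epsilon_S$. It therefore follows from (4). The weights $\lambda_k$ need not be distinct.

## 4 DISCUSSION

The main recursion explains the theorem's hypotheses. Without noise, a power step squares the ratio $r$ of the largest unwanted coordinate to the wanted coordinate $x_j$. Noise of relative size $\eta$ adds about $\eta/x_j^2$. On the unit sphere $1/x_j^2\le1+Kr^2$, so the new ratio is at most $(1+O(K\eta))r^2+O(\eta)$.

The condition $\tau\lesssim\lambda_*/K$ keeps the leading coefficient near one. Convergence is then quadratic from the first step, so no initial phase is needed and (3) has no $\log K$ term in the iteration count.

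## 5 LIMITATIONS

The constant $c_0$ is chosen for easy checking and is not optimized. As in FIRE, consistency requires a consistent estimate of the signal covariance. We claim no novelty for the slice argument in Proposition 1, and the pencil half of Proposition 2 follows FIRE's proof. FIRE's impossibility result and experiments are outside our scope.

## 6 CONCLUSION

FIRE's recovery theorem needs no imported result on tensor decomposition. A deflation identity and a scalar recursion, together with Hölder's inequality, Weyl's inequality and the singular value decomposition, prove it at full strength.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

## A IDENTIFIABILITY FROM A SINGLE ENVIRONMENT

**Proof of Proposition 1.** By (1), $\mathcal T(I,I,w)=F\operatorname{diag}(\lambda_k\langle f_k,w\rangle)F^\top$. Since $F^\top$ is onto, the column space of this slice is spanned by those $f_k$ with $\langle f_k,w\rangle\ne0$, and every subset of indices occurs for some $w$. The lines $\mathbb Rf_k$ are thus exactly the one-dimensional column spaces of slices of $\mathcal T$. □

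**Proof of Proposition 2.** The universal constant $C$ may change between occurrences.

*Concentration.* Rescale to $R=1$ and put $\theta=\sqrt{h/N}\le1$. For a fixed unit $x$, let
$$X=\langle x,u-\mathbb Eu\rangle,\qquad Y=X^3\mathbf 1_{\{\theta|X|\le1\}},\qquad Z=X^2\mathbf 1_{\{\theta|X|>1\}}.$$
Each of the six variables
$$\xi=\pm\theta(Y-\mathbb EX^3)/2,\qquad \pm\theta X,\qquad Z/2,\qquad \theta^2X^2$$
satisfies $\mathbb Ee^\xi\le e^{C\theta^2}$. For the first four, apply $e^t\le1+t+t^2e^{|t|}$ to $t=\pm\theta Y/2$ and $t=\pm\theta X$, noting that $\theta|Y|\le X^2$ and $|\mathbb EY-\mathbb EX^3|\le\theta\,\mathbb EX^4$. For the fifth, use $e^{Z/2}\le1+\theta^2X^2e^{X^2/2}$. For the sixth, use Jensen's inequality.

By Markov's inequality, all six sample sums are at most $Ch$, except with probability $6e^{-h}=\delta13^{-3d}$. Writing bars for sample means, we obtain
$$|\bar Y-\mathbb EX^3|,\ |\bar X|\le C\theta,\qquad \overline{X^2}\le C,\qquad |\overline{X^3}-\bar Y|\le\frac{(\sum_iZ_i)^{3/2}}N\le\frac{Ch^{3/2}}N.$$
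Hence $\hat{\mathcal T}(x,x,x)=\overline{X^3}-3\bar X\,\overline{X^2}+2\bar X^3$ is within $C(\theta+h^{3/2}/N)$ of $\mathcal T(x,x,x)$.

Take a union bound over a $10^{-3}$-net of the sphere with at most $2001^d\le13^{3d}$ points. For the symmetric tensor $H=\hat{\mathcal T}-\mathcal T$, polarization gives
$$\|H\|\le\tfrac92\sup_{\|x\|=1}|H(x,x,x)|\le\tfrac92\bigl(\max_{\rm net}|H(x,x,x)|+0.003\|H\|\bigr).$$
This proves the first claim.

*The pencil.* Weyl's inequality gives $\|(I-UU^\top)M_2\|\le2\epsilon$ and $\sigma_K(\hat G_2)\ge s-\epsilon$. Every $v$ in the range of $V$ equals $M_2w$ for some $\|w\|\le\|v\|/s$, so
$$\|(I-UU^\top)v\|\le(2\epsilon/s)\|v\|.\tag{5}$$
Thus $V_0=U^\top V$ has condition number at most $2\chi$. The matrices $G_j=U^\top M_jU$ satisfy $\|\hat G_j-G_j\|\le\epsilon$ and $G_1G_2^{-1}=V_0\operatorname{diag}(r_k)V_0^{-1}$. By the identity for a difference of inverses,
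$$\Delta=\hat G_1\hat G_2^{-1}-G_1G_2^{-1}\quad\text{satisfies}\quad\|\Delta\|\le C(1+\|M_1\|/s)\,\epsilon/s.$$

For small $c$ we have $\|V_0^{-1}\Delta V_0\|<g/2$. The Bauer–Fike bound and continuity then place exactly one eigenvalue $\hat r_k$ of $\hat G_1\hat G_2^{-1}$ within $g/2$ of each $r_k$. It is real by conjugation symmetry. If $x=V_0\alpha$ is its unit eigenvector, then $(\hat r_k-r_l)\alpha_l=(V_0^{-1}\Delta x)_l$ for every $l$. Therefore $\|x-\alpha_kU^\top v_k\|\le4\chi\|\Delta\|/g$. Lifting by $U$ and applying (5) gives
$$\sin\angle(Ux,v_k)\le4\chi\|\Delta\|/g+2\epsilon/s\le C\kappa_{\rm CP}\epsilon.\qquad\square$$

## B PROOF OF THEOREM 3 (PROGRAM RECOVERY)

We first prove the guarantee that FIRE cites.

**Lemma 4 (Robust tensor-power recovery).** *Let $q_1,\dots,q_K$ be an orthonormal basis of $\mathbb R^K$, with $K\ge2$. Let $H_0$ be symmetric, with $\|H_0-\sum_k\lambda_kq_k^{\otimes3}\|\le\tau$ and $0<\tau\le c_0\lambda_*/K$. Under (3), with probability at least $1-\zeta$, the outputs of the power method on $H_0$ can be labeled so that, for every $k$,*
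$$\lambda_k\|\hat q_k-q_k\|\le3\tau,\qquad\|\hat\lambda_k\hat q_k-\lambda_kq_k\|\le3\tau.\tag{6}$$

Under (6), both $\hat q_k$ and $\hat\lambda_k\hat q_k$ have positive inner product with $q_k$. Hence $\hat\lambda_k>0$, and comparing norms gives $|\hat\lambda_k-\lambda_k|\le3\tau$.

**Proof.** Choose coordinates with $q_k=e_k$. Suppose the earlier rounds produced pairs satisfying (6) for the indices in a set $J$, possibly empty. Let $H$ be the current tensor and $\Lambda=\max_{k\notin J}\lambda_k$. It suffices to show that, except with conditional probability $\zeta/K$, the next output satisfies (6) for an index outside $J$.

*Step 1: Deflation.* For a unit vector $x$, put $x_J=(x_k)_{k\in J}$ and $y=(\langle\hat q_k,x\rangle)_{k\in J}$. By (6), $\lambda_k|x_k-y_k|\le3\tau$, so $\|y-x_J\|\le3c_0$. The recovered components contribute to $H[x]$ the vector
$$\sum_{k\in J}\bigl(\lambda_kx_k^2e_k-\hat\lambda_ky_k^2\hat q_k\bigr)=\sum_{k\in J}\lambda_k(x_k-y_k)(x_k+y_k)e_k+\sum_{k\in J}y_k^2(\lambda_ke_k-\hat\lambda_k\hat q_k).$$
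Its norm is at most $3\tau\|x_J+y\|+3\tau\|y\|^2\le(9\|x_J\|+0.1)\tau$. Adding the original perturbation gives
$$\Bigl\|H[x]-\sum_{k\notin J}\lambda_kx_k^2e_k\Bigr\|\le(1.1+9\|x_J\|)\tau\le11\tau.\tag{7}$$

*Step 2: The recursion.* Call a unit vector $x$ *good for $j$* if $j\notin J$, $\lambda_j\ge\Lambda/2$ and
$$r(x):=\frac{\Lambda\max_{k\ne j}|x_k|}{\lambda_j|x_j|}\le0.99.$$
Fix such a $j$ and put $\eta=44\tau/\Lambda$. Then $\eta\ge11\tau\Lambda/\lambda_j^2\ge11\tau/\lambda_j$ and $K\eta\le0.002$.

Whenever $r=r(x)\le1$, we have $x_j^{-2}\le1+(K-1)r^2\le K$. By (7), the next iterate $x^+$ satisfies
$$r(x^+)\le\frac\Lambda{\lambda_j}\cdot\frac{\Lambda\max_{k\ne j}x_k^2+11\tau}{\lambda_jx_j^2-11\tau}\le\frac{r^2+\eta(1+Kr^2)}{1-K\eta}\le1.005\,r^2+2\eta.$$
The right side is at most $1.01r^2$ if $r^2\ge400\eta$, and at most $404\eta$ otherwise. So $\rho=1.01r$ obeys
$$\rho^+\le\max\{\rho^2,\,409\eta\}.$$
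From a good start, induction gives $\rho\le\max\{0.9999^{2^t},409\eta\}<1$ after $t$ steps. For $t\ge n-1$, (3) makes the first term at most $\tau/\lambda^*$. Hence iterates $n-1$ and $n$ both have $r\le18000\,\tau/\Lambda$.

*Step 3: A good start yields (6).* At either of these two iterates,
$$\nu^2:=\sum_{k\ne j}x_k^2\le K(18000\,\tau/\Lambda)^2\le0.04\,\tau/\Lambda.$$
In particular $\|x_J\|\le\nu\le0.01$. Since $1-x_j^2=\nu^2$, (7) gives
$$\|H[x]-\lambda_je_j\|\le2\Lambda\nu^2+(1.1+9\nu)\tau\le\tfrac32\tau.\tag{8}$$
Now let $x$ be iterate $n-1$, let $\hat q=H[x]/\|H[x]\|$, and put $\hat\lambda=H(\hat q,\hat q,\hat q)$. By (2) and (8), $\lambda_j\|\hat q-e_j\|\le3\tau$. The projection $P=\hat q\hat q^\top$ satisfies $PH[\hat q]=\hat\lambda\hat q$ and $(I-P)H[x]=0$, so
$$\hat\lambda\hat q-\lambda_je_j=P\bigl(H[\hat q]-\lambda_je_j\bigr)+(I-P)\bigl(H[x]-\lambda_je_j\bigr).$$
By (8) at both iterates, this has norm at most $3\tau$. Thus $n$ steps from a vector good for $j$ give (6) for $j$.

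*Step 4: Some start is good.* Fix $j\notin J$ with $\lambda_j=\Lambda$, and write a start as $\gamma/\|\gamma\|$ with $\gamma$ standard Gaussian. The density $p(t)=(2\pi t)^{-1/2}e^{-t/2}$ of $\gamma_j^2$ is log-convex. By Hölder's inequality, so is its tail $G(t)=\int_0^\infty p(t+a)\,da$. Since $G(0)=1$, it follows that $G(1.03t)\ge G(t)^{1.03}$.

Choose $t$ with $G(t)=1/K$. The start is good for $j$ if $\gamma_j^2>1.03t$ and $\gamma_k^2\le t$ for all $k\ne j$. This event has probability at least
$$K^{-1.03}(1-1/K)^{K-1}\ge K^{-1.03}/3.$$
By (3), one of the $L$ starts is good for $j$, except with probability $\zeta/K$. By Step 3, its endpoint has value at least $\Lambda-3\tau$.

*Step 5: The selected endpoint is good.* On that event, the selected endpoint $x$ satisfies, by (7),
$$\Lambda-3\tau\le H(x,x,x)\le\sum_{k\notin J}\lambda_kx_k^3+11\tau\le\max_{k\notin J}\lambda_k|x_k|+11\tau.$$
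So $\lambda_i|x_i|\ge0.9\Lambda$ for some $i\notin J$. Then $\lambda_i\ge0.9\Lambda$ and $|x_i|\ge0.9$, and every other coordinate has magnitude at most $\sqrt{0.19}<0.45$. Thus $x$ is good for $i$, with ratio below $1/2$. Step 3, applied to the final $n$ iterations, gives (6) for $i$. □

**Proof of Theorem 3.** Put $\omega=\epsilon_S/m\le1/4$. The columns $z_k$ of $F(F^\top F)^{-1}$ satisfy
$$\|z_k\|\le m^{-1/2},\qquad Sz_k=f_k,\qquad\mathcal T(z_k,z_k,z_k)=\lambda_k.$$
Hence $\lambda^*\le\|\mathcal T\|m^{-3/2}$, and
$$\tau\ge2\sqrt2\,\epsilon_Tm^{-3/2}+12\lambda^*\omega.\tag{9}$$
By Weyl's inequality, the retained eigenvalues of $\hat S$ lie in $[3m/4,M+\epsilon_S]$, and the others lie in $[-\epsilon_S,\epsilon_S]$.

*Whitening.* The square matrix $A=\hat W^\top F$ satisfies
$$\|AA^\top-I\|=\|\hat W^\top(S-\hat S)\hat W\|\le4\omega/3.$$
Replacing its singular values by ones gives an orthogonal matrix $Q=[q_1,\dots,q_K]$ with $\|A-Q\|\le4\omega/3$. We have $\mathcal T(\hat W,\hat W,\hat W)=\sum_k\lambda_k(Ae_k)^{\otimes3}$, and the diagonal tensor $\sum_k\lambda_ke_k^{\otimes3}$ has norm $\lambda^*$. Expanding $A=Q+(A-Q)$ in each mode gives
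$$\Bigl\|\hat{\mathcal T}(\hat W,\hat W,\hat W)-\sum_k\lambda_kq_k^{\otimes3}\Bigr\|\le\Bigl(\frac4{3m}\Bigr)^{3/2}\epsilon_T+\lambda^*\bigl[(1+4\omega/3)^3-1\bigr]\le\tau,$$
by (9), since the bracket is at most $6\omega$. Lemma 4 now gives $\|\hat q_k-q_k\|\le3\tau/\lambda_*$ for all $k$, with probability at least $1-\zeta$.

If $K=1$ or $\tau=0$, exact decomposition gives $\hat q_k=q_k$ up to signs and labels. This is immediate for $K=1$, and follows from the proof of Proposition 1 for $\tau=0$.

*Unwhitening.* With $\Pi=\hat U\hat U^\top$, we have $\hat BA=\Pi F$ and $\|(I-\Pi)S\|\le2\epsilon_S$. Therefore
$$\hat B\hat q_k-f_k=\hat B(\hat q_k-Ae_k)-(I-\Pi)Sz_k$$
has norm at most
$$\sqrt{M+\epsilon_S}\Bigl(\frac{3\tau}{\lambda_*}+\frac{4\omega}3\Bigr)+2\omega\sqrt m\le\frac72\sqrt{M+\epsilon_S}\,\frac\tau{\lambda_*},$$
because $\omega\le\tau/(12\lambda_*)$ by (9). Since $\|f_k\|\ge\sqrt m$, inequality (2) proves (4).

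Finally, moment errors of order $O_{\mathbb P}(N^{-1/2})$ give $\tau=O_{\mathbb P}(N^{-1/2})$. The smallness conditions then hold with probability tending to one, and (4) gives the stated rate. □

**Remark 1 (The prescribed budgets).** FIRE takes its budgets from Anandkumar et al. (2014, Theorem 5.1). The iteration requirement there is $n\ge C_2(\ln K+\ln\ln(\lambda^*/\tau))$ for a sufficiently large universal $C_2$. Any $C_2\ge17$ gives the first condition in (3). The restart requirement is to take $\ell=\ln(L/\log_2(K/\zeta))$ large enough, in particular $\ell\ge1$, that
$$\sqrt\ell\,\Bigl(1-\frac{\ln\ell+C_3}{4\ell}-\sqrt{\frac{\ln8}{\ell}}\Bigr)\ge1.02\bigl(\sqrt{\ln K}+\sqrt{\ln4}\bigr),$$
where $C_3>0$ is universal. This forces $\ell\ge1.04\ln(4K)$. Hence $L\ge4K^{1.04}\log_2(K/\zeta)$, which gives the second condition.

**Remark 2 (The full tensor-power theorem).** Let $D=\sum_k(\lambda_kq_k^{\otimes3}-\hat\lambda_k\hat q_k^{\otimes3})$. Step 1 with $J=\{1,\dots,K\}$ gives $\|D[x]\|\le10\tau$ for every unit $x$. The slices of $D$ are symmetric matrices, so $\|D\|\le10\tau$. We thus recover all three conclusions of Anandkumar et al. (2014, Theorem 5.1), with direction, weight and residual constants $3,3,10$ in place of $8,5,55$.
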